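# Prediction-Powered Self-Training with Near-Optimal Labels and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered training fits a student to a teacher's pseudo-labels and uses true labels to correct the bias. We show that when the student repeatedly becomes the next teacher, unlabeled data can take the place of memory. We consider binary logistic regression in dimension $d$, under an arbitrary distribution with features in the unit ball. We give a one-pass algorithm whose expected loss is within $\varepsilon$ of the best weight vector of norm at most $B$, using $\tilde O(d/\varepsilon)$ labels and $\tilde O(d)$ bits of memory. Both bounds are polylogarithmic in $B$, and both are optimal up to logarithmic factors. The running time and the number of unlabeled examples are polynomial in $d$, $B$ and $1/\varepsilon$. Earlier methods with this label complexity store the labeled sample, while gradient methods need a number of labels polynomial in $B$ or in a condition number. As a consequence, halfspaces can be learned under every distribution with nearly the labels of empirical risk minimization and nearly the memory of the Perceptron.

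## 1 Introduction

Semi-supervised learning (SSL) aims to replace expensive labels with cheap unlabeled examples. A common approach trains a student on the predictions of a teacher, at the risk of inheriting the teacher's mistakes. Prediction-Powered Inference (PPI) [2] removes this bias with a correction, called the *rectifier*, computed on labeled data.

Shoham et al. [1] turned this idea into an online training method, PP-SSL. It reads each example once, stores a few vectors, and converges at a rate governed by the teacher's error. Their analysis leaves two questions open. **(i)** The teacher is fixed, and they pose self-training, where it evolves, as an open direction. **(ii)** The gain is a smaller variance factor in the bound for stochastic gradient descent (SGD). It is unclear whether pseudo-labels can close the much larger gap between SGD and learners that keep all their data.

This gap is already large for logistic regression. To compete with weights of norm $B$, SGD uses order $B^2/\varepsilon^2$ labels, whereas $\tilde O(d/\varepsilon)$ suffice if the sample is stored [5, 6]. Ill-conditioned features and small margins both force $B$ to be large.

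### Contributions

We close this gap with a prediction-powered self-training algorithm (Theorem 3.4). It needs no pre-trained teacher, no correctly specified model and no cluster assumption. It does not choose which examples are labeled. The table omits logarithmic factors.

| Method | Labels | Memory |
|---|---|---|
| SGD | $B^2/\varepsilon^2$ | $d$ |
| Jézéquel et al. [7] | $Bd/\varepsilon$ | $d^2$ |
| Mourtada and Gaïffas [8] | $(d+B^2)/\varepsilon$ | the sample |
| Bayesian averaging [5, 6] | $d/\varepsilon$ | the sample, $d^2/\varepsilon$ |
| **This work, with unlabeled data** | $d/\varepsilon$ | $d$ |

The starting point is that the logistic rectifier has a gradient that does not depend on the student. A labeled batch can therefore be reduced to one vector, after which optimization uses only unlabeled data. The difficulty is to control the noise in that vector for students of very large norm, even when the teacher is confidently wrong. We show that either the students approach the best linear model geometrically, or making one of the teachers less confident reduces its loss.

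## 2 Preliminaries and background

Let $P$ be any distribution of $(x,y)\in\mathbb R^d\times\{0,1\}$ with $\|x\|\le1$. The learner has an i.i.d. labeled stream from $P$ and an independent i.i.d. unlabeled stream from the marginal $P_X$. It sees each example once. Its memory includes its workspace and the description of its output.

Let $A(t)=\log(1+e^t)$, $\sigma=A'$ and $\ell(t,y)=A(t)-yt$. A predictor is a logit function $u$, with loss $\mathcal L(u)=\mathbb E\,\ell(u(x),y)$. Fix $B\ge1$ and $\varepsilon\in(0,1)$. Let $f^*(x)=\langle w^*,x\rangle$ minimize $\mathcal L$ over $\|w^*\|\le B$, and write $\Delta(u)=\mathcal L(u)-\mathcal L(f^*)$.

The output may be nonlinear, as in [5–8]. This is necessary: learners restricted to linear outputs cannot achieve a $1/\varepsilon$ rate with polynomial dependence on $B$ [9].

### Background and related work

Debiased pseudo-label losses were used for training by Zhu et al. [3]. Shoham et al. [1] proved finite-time guarantees with online tuning, and Ao et al. [4] combined PPI with variance reduction. These analyses take the predictor as given.

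Without unlabeled data, accelerated one-pass methods still depend polynomially on a condition number [10]. Sharan et al. [11] conjectured that such dependence is unavoidable for linear regression with subquadratic memory. For worst-case streams, finding a linear separator requires quadratic memory [12]. When the marginal is known, simulations of statistical query algorithms give low-memory learners [13, 14], but with polynomial overhead in labels and no bound on computation.

We use several existing ideas. The logistic loss depends on labels only through a mean vector [15]. Our leverage scores are variants of Lewis weights. They use the contraction of Cohen and Peng [16], several scales as in [17], and random projections as in [18]. Setting aside high-leverage points goes back to Blum et al. [19], and shrinking predictions according to leverage appears in [20, 8]. The new part is the self-training scheme and its analysis in Lemmas 3.2 and 3.3.

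## 3 Prediction-Powered Self-Training

**Notations.** For a teacher $u$, write

$$p=\sigma(u(x)),\qquad \omega=p(1-p),\qquad \rho=|y-p|,\qquad z=(x,u(x))\in\mathbb R^{d+1}.$$

Students have the form $f_v=u+\langle v,z\rangle$, with $v$ in the ball $\mathcal V=\{\|v\|\le B+1\}$. This family contains the teacher, at $v=0$, and the comparator $f^*$, at $v^*=(w^*,-1)$.

The Kullback–Leibler divergence between two predictions is $D(u,f)=A(f)-A(u)-p(f-u)$. It satisfies

$$\ell(f,y)-\ell(u,y)=D(u,f)+(p-y)(f-u).\tag{1}$$

The first term on the right needs no label, and the second is linear in the student. We write "poly" for a polynomial in $d$, $B$ and $1/\varepsilon$.

**Parameters.** Set

$$\Lambda=\Big\lceil C_0\log\frac{2Bd}{\varepsilon}\Big\rceil,\qquad \varepsilon_0=\frac{\varepsilon}{50\Lambda^3},\qquad \delta=\frac1{12\Lambda^2},\qquad \tau=\frac{40\Lambda(d+1)}{\varepsilon_0},$$

$$\zeta=\frac{\varepsilon_0}{8\Lambda(B+1)^2},\qquad \eta=e^{-C_1\Lambda},\qquad n=\lceil C_2\Lambda^7\tau\rceil .$$

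All constants are absolute. We choose $C_0$ so that $\Lambda\ge10$ and $(B+1)2^{-\Lambda}\le\varepsilon_0/4$. We take $C_2$ to be a large multiple of $C_1^2$. Finally, $C_1$ is large enough that each of the finitely many terms of the form $\eta\cdot\mathrm{poly}$ below is at most $\varepsilon_0/8$. Every teacher will satisfy $|u|\le\Lambda$.

### 3.1 Self-training for a single round

A round starts from a teacher $u$ and an *active set* $U$ of inputs. Predictions outside $U$ are frozen. Expectations in this subsection are over a fresh example.

**Leverage.** A rare input can dominate the pseudo-label loss in some direction and yet never appear with a label. We detect such inputs from unlabeled data. For $l=0,\dots,\Lambda$, let $T_l=2^{-l}\tau$ and consider the equations

$$H_l=\mathbb E[\mathbf 1_U\,\omega\, s_l\, zz^\top]+\zeta I,\qquad \chi_l(x)=z^\top H_l^{-1}z,\qquad s_l(x)=\min\Big\{1,\sqrt{T_l/\chi_l(x)}\Big\}.\tag{2}$$

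**Lemma 3.1.** *For each $l$, (2) has a unique positive definite solution, and*

$$\mathbb E\big[\mathbf 1_U\,\omega\,\mathbf 1\{\chi_l>T_l/10\}\big]\le 10(d+1)/T_l .$$

*Given routines that evaluate $u$ and $\mathbf 1_U$, one can compute and store functions $\tilde\chi_0,\dots,\tilde\chi_\Lambda$ using poly unlabeled examples, poly time and $O(d\Lambda^3)$ further bits. With probability at least $1-\eta$, the set*

$$\mathcal G=\{x:\ \chi_l(x)/10\le\tilde\chi_l(x)\le10\chi_l(x)\text{ for all }l\}$$

*satisfies $P_X(\mathcal G)\ge1-\eta$.*

The next active set is $U'=\{x\in U:\tilde\chi_l(x)\le T_l\text{ for some }l\}$. Define

$$a(x)=\begin{cases}\min\{2^{-l}:\tilde\chi_l(x)\le T_l\},&x\in U',\\ 1,&x\in U\setminus U',\\ 0,&x\notin U,\end{cases}\qquad\qquad \mu=\mathbb E[a\rho].$$

Thus $\mu$ is the teacher's true error, weighted towards inputs of high leverage. It appears only in the analysis.

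**Prediction-powered loss.** From $n$ fresh labeled examples we keep only the vector

$$\hat g=\frac1n\sum_{i=1}^n\mathbf 1_{U'}(x_i)\,(1-\delta a(x_i))\,(p_i-y_i)\,z_i .\tag{3}$$

The student minimizes the convex function

$$\hat F(v)=\mathbb E\big[(\mathbf 1_{U'}+\delta\mathbf 1_U)\,D(u,f_v)\big]+\langle\hat g,v\rangle .\tag{4}$$

With $\delta=0$ and all inputs active, this is the PPI loss up to a constant. Using unlabeled data only, we find $\hat v\in\mathcal V$ such that

$$\langle\nabla\hat F(\hat v),v-\hat v\rangle\ge-\varepsilon_0/2\qquad\text{for all }v\in\mathcal V.\tag{5}$$

The round produces two predictors. The *student* $u'$ equals $f_{\hat v}$ clipped to $[-\Lambda,\Lambda]$ on $U'$, and equals $u$ elsewhere. The *hedged teacher* is $\tilde u=u+a(1-2p)$, which moves $u$ towards zero.

The next lemma bounds the noise in $\hat g$ by quantities that the loss controls, with no factor of $\|v\|$. Write $r_v=(y-p)(f_v-u)$.

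**Lemma 3.2.** *Suppose $P_X(\mathcal G)\ge1-\eta$. With probability $1-O(n\eta)$, every $v\in\mathcal V$ satisfies*

$$|\langle\hat g-\mathbb E\hat g,v\rangle|\le\delta\,\mathbb E[\mathbf 1_UD(u,f_v)]+\delta\,\mathbb E[\mathbf 1_{U'}a|r_v|]+\delta\mu+\varepsilon_0 .$$

We measure progress by the excess loss and the divergence on the active set:

$$R(u,U)=\mathbb E[\mathbf 1_U(\ell(u,y)-\ell(f^*,y))],\qquad K(u,U)=\mathbb E[\mathbf 1_UD(u,f^*)].$$

**Lemma 3.3.** *With probability $1-O(n\eta)$, a round satisfies*

- *(a)* $\ \mathcal L(u')\le\mathcal L(u)+5\delta\Lambda\mu+2\varepsilon_0$;
- *(b)* $\ R(u',U')+K(u',U')\le\frac12K(u,U)+\mu+3\varepsilon_0$;
- *(c)* $\ \mathbb E[\mathbf 1_{U\setminus U'}\ell(u,y)]\le3\Lambda\mu$;
- *(d)* $\ \mathcal L(\tilde u)\le\mathcal L(u)-\mu+4\varepsilon_0$.

If $\mu$ stays small, (b) removes an initial divergence of order $B$ in logarithmically many rounds, and (c) shows that freezing costs little. If $\mu$ is ever large, (d) gives a gain that outweighs the losses allowed by (a). The lemmas are proved in Appendix B.

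### 3.2 Self-training over many rounds

The learner need not know which case occurs, because it can aggregate the candidates.

**Aggregation.** We use the progressive mixture rule [21]. Put a uniform prior on the candidates and update it by Bayes' rule along $n$ fresh labeled examples. Average the $n$ weight vectors held before the updates, and mix the candidates' predicted probabilities with these averaged weights.

> **Algorithm 1: Prediction-powered self-training**
>
> 1. Initialize $u\equiv0$.
> 2. Repeat for $9\Lambda^3$ phases:
>    - Set $u_0=u$, and let $U_0$ contain all inputs.
>    - For $j=0,\dots,\Lambda-1$, run a round from $(u_j,U_j)$ to obtain $u_{j+1}$, $U_{j+1}$ and $\tilde u_j$.
>    - Let $u$ be the logit of the progressive mixture of $u_1,\dots,u_\Lambda,\tilde u_0,\dots,\tilde u_{\Lambda-1}$.
> 3. Output $u$.

**Theorem 3.4.** *For every $P$, $B$ and $\varepsilon$ as in Section 2, the output of Algorithm 1 satisfies*

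$$\mathbb E\,\mathcal L(u)\le\min_{\|w\|\le B}\mathbb E\,\ell(\langle w,x\rangle,y)+\varepsilon .$$

*With $\Lambda=O(\log(2Bd/\varepsilon))$, it uses $O(\Lambda^{15}d/\varepsilon)$ labeled examples and $O(\Lambda^7d)$ bits of memory. Its running time and its number of unlabeled examples are polynomial in $d$, $B$ and $1/\varepsilon$.*

The proof is in Appendix B.4. For $B\ge2\sqrt d$ and small $\varepsilon$, every learner needs $\Omega(d/\varepsilon)$ labels and $\Omega(d)$ bits, even if it knows $P_X$. Appendix C recalls the standard argument. So, given unlabeled data, logistic regression has no tradeoff between labels and memory beyond logarithmic factors.

**Corollary 3.5.** *Suppose that some unit vector $w$ satisfies $(2y-1)\langle w,x\rangle\ge\gamma>0$ almost surely. Then expected classification error $\varepsilon$ is achievable in one pass with $(d/\varepsilon)\,\mathrm{polylog}(d/\gamma\varepsilon)$ labels and $d\,\mathrm{polylog}(d/\gamma\varepsilon)$ bits. The time and the number of unlabeled examples are polynomial in $d/\gamma\varepsilon$.*

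*Proof.* Take $B=\log(4/\varepsilon)/\gamma$, so that $\mathcal L(f^*)\le\varepsilon/4$, and run Algorithm 1 with accuracy $\varepsilon/4$. The classification error is at most $\mathcal L(u)/\log2$. ∎

A pre-trained teacher with logit $|f|\le B$ can be used by appending $f(x)/B$ to the features and rescaling. The guarantee then holds against every corrected teacher $f+\langle w,\cdot\rangle$ with $\|w\|\le B$, as well as every linear model of that norm.

## 4 Discussion

We have shown that debiased self-training can attain the minimax label complexity of logistic regression while storing only polylogarithmically many vectors. The teacher summarizes the past labels, and fresh unlabeled examples supply the curvature information that other methods keep in memory.

The result has limitations. The logarithmic exponents are large, and we do not claim that the algorithm is practical as stated. The polynomial dependence on $B$ moves from the labels to the unlabeled data and the running time. We prove no lower bound for learners without unlabeled data. Both streams must have the same marginal. Finally, the proof is specific to binary labels: with more classes, freezing a single class makes the remaining curvature depend on the labels.

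## References

[1] N. Shoham et al. Prediction-powered semi-supervised learning with online power tuning. NeurIPS, 2025. arXiv:2510.22586.

[2] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. Science, 2023.

[3] B. Zhu et al. Doubly-robust self-training. NeurIPS, 2023.

[4] R. Ao, H. Chen, H. Liu, D. Simchi-Levi, W. W. Sun. PPI-SVRG: Unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470.

[5] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.

[6] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: The importance of being improper. COLT, 2018.

[7] R. Jézéquel, P. Gaillard, A. Rudi. Efficient improper learning for online logistic regression. COLT, 2020.

[8] J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. JMLR, 2022.

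[9] E. Hazan, T. Koren, K. Levy. Logistic regression: Tight bounds for stochastic and online optimization. COLT, 2014.

[10] Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.

[11] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[12] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[13] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT, 2016.

[14] A. Gonen, S. Lovett, M. Moshkovitz. Towards a combinatorial characterization of bounded-memory learning. NeurIPS, 2020.

[15] G. Patrini, F. Nielsen, R. Nock, M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. ICML, 2016.

[16] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

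[17] A. Jambulapati, J. Lee, Y. Liu, A. Sidford. Sparsifying generalized linear models. STOC, 2024.

[18] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

[19] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[20] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. J. Comput. Syst. Sci., 2002.

[21] O. Catoni. Statistical Learning Theory and Stochastic Optimization. Springer, 2004.

[22] F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat., 2010.

[23] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

## A Properties of the logistic loss

Throughout, $|u|\le\Lambda$ and $y\in\{0,1\}$.

**Curvature.** Since $|A'''|\le A''$, integrating twice gives, as in [22],

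$$\omega(e^{-|t|}+|t|-1)\le D(u,u+t)\le\omega(e^{|t|}-|t|-1).$$

For $|h|\le1$, the convex conjugate of $e^{-|t|}+|t|-1$ at $h$ is $(1-|h|)\log(1-|h|)+|h|\le h^2$. Hence

$$\omega|ht|\le D(u,u+t)+\omega h^2\quad(|h|\le1),\qquad\quad D(u,u+t)\le\omega t^2\quad(|t|\le1).\tag{6}$$

**Loss and error.** We have $\ell(u,y)=-\log(1-\rho)$. This is at most $2\rho$ when $\rho\le1/2$, and it is always at most $\Lambda+1$. Therefore

$$\ell(u,y)\le3\Lambda\rho.\tag{7}$$

**The linear term.** For a logit $f$, let $W(f)=((1-2y)f-\Lambda)_+$ be its overshoot on the wrong side. Put $r=(y-p)(f-u)$. By (1), $r\le D(u,f)+\ell(u,y)$. Also $-r=\rho(1-2y)(f-u)$. The positive and negative parts of $r$ thus satisfy

$$r^+\le D(u,f)+3\Lambda\rho,\qquad r^-\le W(f)+2\Lambda\rho.\tag{8}$$

**Clipping.** Let $\bar f$ be $f$ clipped to $[-\Lambda,\Lambda]$. Then

$$\ell(\bar f,y)\le\ell(f,y)-\tfrac12W(f)+e^{-\Lambda},\qquad D(\bar f,f^*)\le D(f,f^*)+Be^{-\Lambda}.\tag{9}$$

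For the first inequality, the loss has slope at least $1/2$ in magnitude on the wrong side, and a logit clipped on the correct side has loss at most $e^{-\Lambda}$. For the second, write $D(f,f^*)=A(f^*)-\sigma(f)f^*-\mathrm{Ent}(\sigma(f))$, where $\mathrm{Ent}$ is binary entropy. Clipping does not decrease the entropy, and it changes $\sigma(f)$ by at most $e^{-\Lambda}$.

## B Theoretical analysis of prediction-powered self-training

We use one standard computational fact. Consider a convex function on a ball of poly radius, whose gradient is a stored vector plus the mean of a computable function of $x$, both of poly norm. It can be minimized to any inverse-poly accuracy, with failure probability $\eta^2$, in poly time and $O(d\Lambda)$ bits. To do so, run averaged projected gradient descent, estimating each gradient to inverse-poly accuracy by a running average over fresh unlabeled examples.

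### B.1 Proof of Lemma 3.1

Fix $l$ and write $T=T_l$. For $H\succ0$, define $\chi_H=z^\top H^{-1}z$ and

$$\Phi(H)=\mathbb E\big[\mathbf 1_U\,\omega\min\{1,\sqrt{T/\chi_H}\}\,zz^\top\big]+\zeta I .$$

If $H\preceq cH'$ with $c\ge1$, then $\Phi(H)\preceq\sqrt c\,\Phi(H')$. So $\Phi$ contracts by a factor $1/2$ in the complete metric

$$\mathrm{dist}(H,H')=\log\min\{c\ge1:H\preceq cH',\ H'\preceq cH\}.$$

It therefore has a unique fixed point $H_l$, and $\zeta I\preceq H_l\preceq\Lambda^2I$.

Multiplying (2) by $H_l^{-1}$ and taking traces gives $\mathbb E[\mathbf 1_U\omega s_l\chi_l]\le d+1$. When $\chi_l>T/10$, we have $s_l\chi_l=\min\{\chi_l,\sqrt{T\chi_l}\}\ge T/10$. This proves the first claim.

**Sketching one matrix.** Let $H=\mathbb E[\beta(x)zz^\top]+\zeta I$, for a computable weight $0\le\beta\le1/4$. In one pass over $N$ unlabeled examples, form the $k$ vectors

$$g_i=N^{-1/2}\sum_{j=1}^N\gamma_{ij}\sqrt{\beta(x_j)}\,z_j+\sqrt\zeta\,\gamma_i,$$

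where the scalars $\gamma_{ij}$ and the vectors $\gamma_i$ are independent standard Gaussians. Given the examples, the $g_i$ are i.i.d. $\mathcal N(0,\hat H)$, where $\hat H$ is the empirical version of $H$. For $N=\mathrm{poly}$, Hoeffding's inequality gives $\mathrm{dist}(\hat H,H)\le\log1.1$ except with probability $\eta^2$.

For fixed $z$, the average $\frac1k\sum_i\langle H^{-1}g_i,z\rangle^2$ equals $z^\top H^{-1}\hat HH^{-1}z$ times a normalized chi-square variable. For a suitable $k=O(\Lambda)$, it is within a factor $1.5$ of $\chi_H$ except with probability $\eta^4$. By Fubini's theorem and Markov's inequality, the inputs where this fails have mass at most $\eta^2$, except with probability $\eta^2$.

Next compute $c_i$ within distance $1/(20\Lambda)$ of $H^{-1}g_i$, by minimizing the $\zeta$-strongly convex function $\frac12c^\top Hc-\langle g_i,c\rangle$. Since $\chi_H\ge\|z\|^2/\Lambda^2$, the *sketch* $\frac1k\sum_i\langle c_i,z\rangle^2$ is within a factor $2$ of $\chi_H$ outside the exceptional set. It occupies $O(d\Lambda^2)$ bits.

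**Iterating.** Start from $H^{(0)}=I$ and $\tilde\chi^{(0)}=\|z\|^2$. Define $H^{(i+1)}$ by the weight $\beta=\mathbf 1_U\omega\min\{1,(T/\tilde\chi^{(i)})^{1/2}\}$, and let $\tilde\chi^{(i+1)}$ be its sketch. The matrices themselves are never stored.

Outside the exceptional set, this weight is within a factor $\sqrt2$ of the one in $\Phi(H^{(i)})$. The exceptional set contributes at most $\eta^2\Lambda^2I\preceq\zeta I/2$ to either matrix. Hence $\mathrm{dist}(H^{(i+1)},\Phi(H^{(i)}))\le\log2$, and

$$\mathrm{dist}(H^{(i+1)},H_l)\le\tfrac12\mathrm{dist}(H^{(i)},H_l)+\log2 .$$

The initial distance is $O(\Lambda)$, so after $O(\log\Lambda)$ iterations it is at most $\log5$. The last sketch is then within a factor $10$ of $\chi_l$ outside its exceptional set. A union bound over iterations and levels completes the proof. ∎

### B.2 Proof of Lemma 3.2

The idea is to write the noise as an expectation with small coefficients. Let $b=(1-\delta a)(p-y)$, so that $b^2\le\rho\le1$. Let $V_l=\{x\in U'\cap\mathcal G:a(x)=2^{-l}\}$. On $V_l$ we have $\chi_l\le10T_l$, and hence $s_l\ge10^{-1/2}$.

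Let $\xi_l$ be the empirical mean of $\mathbf 1_{V_l}bz$ minus its expectation. Except with probability $n\eta$, all labeled inputs lie in $\mathcal G$. In that case $\hat g-\mathbb E\hat g$ differs from $\sum_l\xi_l$ by at most $2\Lambda\eta$ in norm.

Define, for the analysis only,

$$\Sigma_l=\mathbb E[\mathbf 1_{V_l}b^2zz^\top],\qquad M_l=H_l+2^{-l}\Sigma_l,\qquad q_l=M_l^{-1}\xi_l,\qquad Q_l=q_l^\top M_lq_l .$$

With $t=\langle v,z\rangle$ and $h_l=s_l\langle q_l,z\rangle$, expanding $q_l^\top M_lv$ gives

$$\langle\xi_l,v\rangle=\mathbb E[\mathbf 1_U\omega h_lt]+2^{-l}\,\mathbb E[\mathbf 1_{V_l}b^2\langle q_l,z\rangle t]+\zeta\langle q_l,v\rangle.\tag{10}$$

**The coefficients are small.** Put $\delta'=\delta/(\Lambda+1)$. Fix an input $x$ and let $z'=s_l(x)z(x)$, so that $z'^\top M_l^{-1}z'\le T_l$. Then $h_l(x)$ is the centered empirical mean of the variables $\mathbf 1_{V_l}(x_i)\,b_i\,z'^\top M_l^{-1}z_i$.

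By Cauchy–Schwarz, these variables are bounded by $\sqrt{10}\,T_l\le4\tau$. Since $\Sigma_l\preceq2^lM_l$, their second moment is at most $2^lT_l=\tau$. Bernstein's inequality gives

$$\Pr(|h_l(x)|>\delta')\le2\exp(-cn\delta'^2/\tau)\le\eta^2 .$$

By Fubini's theorem and Markov's inequality, the set $\{|h_l|>\delta'\}$ has mass at most $\eta$, except with probability $\eta$. Since $\|q_l\|\le4\Lambda/\zeta$, this set contributes at most $\eta\cdot\mathrm{poly}$ to (10), uniformly over $\mathcal V$.

**Bounding the three terms.** Where $|h_l|\le\delta'$, (6) gives

$$\omega|h_lt|\le\delta'D(u,f_v)+\omega h_l^2/\delta' .$$

Moreover $\mathbb E[\mathbf 1_U\omega h_l^2]\le q_l^\top H_lq_l\le Q_l$, because $s_l^2\le s_l$.

For such inputs in $V_l$, we have $|\langle q_l,z\rangle|\le\sqrt{10}\,\delta'\le\delta$ and $2^{-l}b^2|t|\le a|r_v|$. Finally, $\zeta|\langle q_l,v\rangle|\le Q_l+\zeta(B+1)^2$. Summing over $l$, and collecting the $\zeta$ and $\eta$ terms, yields

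$$|\langle\hat g-\mathbb E\hat g,v\rangle|\le\delta\,\mathbb E[\mathbf 1_UD(u,f_v)]+\delta\,\mathbb E[\mathbf 1_{U'}a|r_v|]+\frac2{\delta'}\sum_lQ_l+\frac{\varepsilon_0}2 .$$

**Bounding $Q_l$.** We use Bernstein's inequality in Hilbert space [23]. For $n$ i.i.d. vectors with squared norm at most $S$ and mean squared norm at most $V$, it states that with probability $1-\eta$ the centered empirical mean has squared norm at most

$$C\big(V\log(2/\eta)/n+S\log^2(2/\eta)/n^2\big).$$

Apply it to $\mathbf 1_{V_l}bM_l^{-1/2}z$, with $S=10\tau$ and $V=10\tau\,\mathbb E[\mathbf 1_{V_l}a\rho]$. Since $1/\delta'=O(\Lambda^3)$, the choice of $n$ gives

$$\frac2{\delta'}\sum_lQ_l\le C'\Big(\frac{C_1\Lambda^4\tau}{n}\mu+\frac{C_1^2\Lambda^6\tau}{n^2}\Big)\le\delta\mu+\frac{\varepsilon_0}2 .\qquad∎$$

### B.3 Proof of Lemma 3.3

The function $\hat F$ is $O(\Lambda^2)$-smooth, so minimizing it to inverse-poly accuracy gives (5). Assume that this succeeds and that the events of Lemmas 3.1 and 3.2 hold.

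Let $F(v)=\mathbb E[\mathbf 1_{U'}(\ell(f_v,y)-\ell(u,y))]$ and $\Gamma=\hat F-F$. By (1), (3) and (4),

$$\Gamma(v)=\delta\,\mathbb E[\mathbf 1_UD(u,f_v)]+\delta\,\mathbb E[\mathbf 1_{U'}a\,r_v]+\langle\hat g-\mathbb E\hat g,v\rangle .$$

In particular, $\Gamma$ is convex. Apply Lemma 3.2, use $r+|r|=2r^+$ and $r-|r|=-2r^-$, and then apply (8). For every $v\in\mathcal V$ this gives

$$\Gamma(v)\le4\delta\,\mathbb E[\mathbf 1_UD(u,f_v)]+7\delta\Lambda\mu+\varepsilon_0,\tag{11}$$

$$\Gamma(v)\ge-2\delta\,\mathbb E[\mathbf 1_{U'}W(f_v)]-5\delta\Lambda\mu-\varepsilon_0 .\tag{12}$$

Write $\hat f=f_{\hat v}$ and $\hat W=\mathbb E[\mathbf 1_{U'}W(\hat f)]$.

**Part (a).** By (5) and convexity, $\hat F(\hat v)\le\hat F(0)+\varepsilon_0/2=\varepsilon_0/2$. By (12),

$$F(\hat v)\le2\delta\hat W+5\delta\Lambda\mu+\tfrac32\varepsilon_0 .$$

By (9), $\mathcal L(u')-\mathcal L(u)\le F(\hat v)-\hat W/2+e^{-\Lambda}$. Since $2\delta\le1/2$, the claim follows.

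**Part (b).** Use (1) with $\hat f$ in place of $u$, then (5) and the convexity of $\Gamma$, and finally (11) and (12):

$$\begin{aligned}
\mathbb E\big[\mathbf 1_{U'}\big(\ell(\hat f,y)-\ell(f^*,y)+D(\hat f,f^*)\big)\big]
&=-\langle\nabla F(\hat v),v^*-\hat v\rangle\\
&\le\Gamma(v^*)-\Gamma(\hat v)+\varepsilon_0/2\\
&\le4\delta K(u,U)+2\delta\hat W+12\delta\Lambda\mu+\tfrac52\varepsilon_0 .
\end{aligned}$$

By (9), $R(u',U')+K(u',U')$ is at most the left side plus $(B+1)e^{-\Lambda}-\hat W/2$. The claim follows because $4\delta\le1/2$ and $12\delta\Lambda\le1$.

**Part (c).** This follows from (7), since $a=1$ on $U\setminus U'$.

**Part (d).** For $1\le l\le\Lambda$, the equality $a(x)=2^{1-l}$ implies $x\in U$ and $\tilde\chi_l(x)>T_l$. By Lemma 3.1,

$$\mathbb E[a\omega]\le2^{-\Lambda}+\sum_{l=1}^\Lambda2^{1-l}\,\frac{10(d+1)}{T_l}+\eta\le\varepsilon_0 .$$

For both values of $y$, we have $(y-p)(1-2p)=\rho-2\omega$. So (1) and (6) give

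$$\ell(\tilde u,y)-\ell(u,y)\le a^2\omega-a(\rho-2\omega)\le3a\omega-a\rho .$$

Taking expectations proves the claim. ∎

### B.4 Proof of Theorem 3.4

**One phase.** Suppose that all rounds of the phase satisfy Lemma 3.3. Let $\mu_j$ be the value of $\mu$ in round $j$, and let $\bar\mu=\max_j\mu_j$. Let $\Delta_{\min}$ be the smallest excess loss among the $2\Lambda$ candidates. We bound it in two ways.

First, take a round $j$ with $\mu_j=\bar\mu$. Apply (a) to the preceding rounds and (d) to round $j$. Since $5\delta\Lambda^2\le1/2$,

$$\Delta_{\min}\le\Delta(\tilde u_j)\le\Delta(u_0)-\bar\mu/2+3\Lambda\varepsilon_0 .\tag{13}$$

Second, multiply (b) for round $j$ by $2^{j+1-\Lambda}$ and sum over $j$. The divergences telescope, they are nonnegative, and $K(u_0,U_0)\le B+1$. The multipliers sum to at least $1$, so some $j\in\{1,\dots,\Lambda\}$ satisfies

$$R(u_j,U_j)\le2^{-\Lambda}(B+1)+\bar\mu+3\varepsilon_0 .$$

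On $U_i\setminus U_{i+1}$ with $i<j$, the predictor $u_j$ equals $u_i$. By (c), its loss outside $U_j$ is therefore at most $3\Lambda^2\bar\mu$. The loss of $f^*$ there is nonnegative, so

$$\Delta_{\min}\le\Delta(u_j)\le4\Lambda^2\bar\mu+3\Lambda\varepsilon_0 .\tag{14}$$

Let $\theta=1/(1+8\Lambda^2)$. Adding $1-\theta$ times (13) to $\theta$ times (14) cancels $\bar\mu$ and leaves

$$\Delta_{\min}\le(1-\theta)\Delta(u_0)+3\Lambda\varepsilon_0 .$$

**Aggregation.** On any sequence, the cumulative logarithmic loss of the Bayes mixture exceeds that of each candidate by at most $\log(2\Lambda)$. Taking expectations and applying Jensen's inequality, the averaged mixture has expected excess loss at most

$$\Delta_{\min}+\log(2\Lambda)/n\le\Delta_{\min}+\varepsilon_0 .$$

Clipping, hedging and mixing all preserve $|u|\le\Lambda$, so every excess loss lies in $[-1,\Lambda+1]$. The event that some round fails has probability $O(\Lambda n\eta)$ and contributes at most $\varepsilon_0$ in expectation. Hence each phase satisfies

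$$\mathbb E\,\Delta(u_{\rm new})\le(1-\theta)\,\mathbb E\,\Delta(u_{\rm old})+4\Lambda\varepsilon_0 .\tag{15}$$

Initially $0\le\Delta\le1$, and $\theta\ge1/(9\Lambda^2)$. After $9\Lambda^3$ phases,

$$\mathbb E\,\Delta(u)\le e^{-\Lambda}+36\Lambda^3\varepsilon_0\le\tfrac34\varepsilon .$$

**Precision.** Round each input towards zero to $O(\Lambda)$ bits per coordinate. This changes the optimal loss by at most $\varepsilon/4$. Likewise round the running sums, the mixture weights and each new logit, and define each teacher to be the rounded function.

Lemmas 3.1–3.3 apply to an arbitrary bounded teacher, so earlier rounding errors are not amplified. Parts (a), (b), (d) of Lemma 3.3 and inequality (15) were each proved with slack at least $\varepsilon_0/4$, which absorbs the rounding in the current step. Part (c) is unaffected.

**Resources.** There are $O(\Lambda^4)$ rounds and aggregations, each using $n=O(\Lambda^{11}d/\varepsilon)$ labels. Each round stores $\hat v$ and its sketches, in $O(d\Lambda^3)$ bits. Each aggregation stores $2\Lambda$ weights. To evaluate the current teacher and active set at an input, replay the stored rounds in order, keeping only the current phase's candidate values. The total memory is $O(d\Lambda^7)$ bits, and every step uses poly time and poly unlabeled examples. ∎

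## C Optimality of the label and memory bounds

Let $x$ be uniform on the standard basis $e_1,\dots,e_d$, with $\Pr(y=1\mid e_i)=\pi_i\in[1/4,3/4]$. This is a logistic model of norm at most $2\sqrt d$, and unlabeled data carry no information about it. By Pinsker's inequality, predicted probabilities $\hat\pi_i$ have excess loss at least $\frac2d\sum_i(\hat\pi_i-\pi_i)^2$.

**Labels.** Draw the $\pi_i$ independently and uniformly from the interval. The Bayes squared error for a coordinate observed $k$ times is at least $c/(k+1)$. By Jensen's inequality, $m$ labels leave expected excess loss at least $2cd/(m+d)$. So $m=\Omega(d/\varepsilon)$ for small $\varepsilon$.

**Memory.** Draw the $\pi_i$ uniformly from $\{1/4,3/4\}$. If the expected excess loss is at most $\varepsilon$, thresholding the predictions at $1/2$ recovers all but an expected fraction $8\varepsilon$ of these $d$ bits. For $\varepsilon\le1/32$, Fano's inequality shows that the final state has $\Omega(d)$ bits. ∎
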